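# Fast Exact Queries for Sums of Distances and Sums of Square Roots on Integer Grids of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe a data structure for a set $S$ of $n$ points in $\mathbb{R}^d$ ($d$ constant) with $b$-bit integer coordinates. It has size $(nb)^{O(1)}$ and, given two $b$-bit integer query points, it decides exactly which has the smaller sum of Euclidean distances to $S$, in $b^{O(1)}\log n$ time on a word RAM. No conjecture about sums of square roots is assumed. The method applies to any sum of square roots of integer polynomials in a constant number of variables. Building the structure uses an oracle for the sign of a sum of square roots, which a real RAM with square roots provides. With this oracle, any online sequence of $m$ queries is answered in $(nb)^{O(1)}+m\,b^{O(1)}\log n$ total time, with only $(nb)^{O(1)}$ oracle calls however large $m$ is. We give applications to clustering and facility location.

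## 1 Introduction

Fix a dimension $d$ and consider $n\ge2$ sites $S=\{p_1,\ldots,p_n\}$ in $\mathbb{R}^d$. Writing $\mathrm{d}(x,y)$ for Euclidean distance, the *weight* of a point $q$ is

$$\mathrm{w}(q)=\sum_{i=1}^n \mathrm{d}(q,p_i)\ . \tag{1}$$

A basic step in facility location and clustering is to decide which of two points has the smaller weight.

Bose, Maheshwari and Morin [8] showed how to preprocess $S$ so that $\mathrm{w}(q)$ can be approximated in logarithmic time. They gave two reasons for settling for an approximation. Preprocessing did not seem to help with exact evaluation, and the square roots in (1) might rule out exact evaluation on a realistic machine altogether. Coresets [15] and multipole expansions [14] also give only approximations.

The second difficulty is a case of the *sum of square roots problem* [13]. Known separation bounds require a number of digits exponential in $n$ [10]. The problem lies in the counting hierarchy [1,18], but it is not known to have polynomial-size circuits. Standard point location does not help either, since the level sets of $\mathrm{w}$ can have degree exponential in $n$ [20]. For $b$-bit queries one can store all the answers in a table of size $2^{O(b)}$. To our knowledge, no structure of size polynomial in $n$ and $b$ was known to compare weights even in time polynomial in $n$ and $b$.

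In this paper we overcome both difficulties for sites and queries with $b$-bit integer coordinates. We give a structure of size $(nb)^{O(1)}$ that finds the sign of $\mathrm{w}(q)-\mathrm{w}(q')$ in $b^{O(1)}\log n$ time. A variant returns $\lfloor 2^b\mathrm{w}(q)\rfloor$ in $(b+\log n)^{O(1)}$ time. Queries use only integer arithmetic. Better separation bounds would not by themselves give this result, because two different weights can agree to $\Omega(n)$ digits (Section 5.1).

More generally, we find the sign of

$$f(x)=\sum_{i=1}^n c_i\sqrt{|P_i(x)|} \tag{2}$$

at a $b$-bit integer point $x$, where the $c_i$ are integers and the $P_i$ are integer polynomials in a constant number $\nu$ of variables. If $N$ bounds $n$, $b$ and all degrees and coefficient lengths, then the size is $N^{O(1)}$ and the query time is $b^{O(1)}\log N$.

With constant polynomials $P_i$, a single query is an arbitrary instance of the sum of square roots problem. The construction therefore uses an *oracle* that returns the sign of a rational combination of square roots of nonnegative rationals. The structure is built as the queries arrive, and the total construction time, including the number of oracle calls, is $N^{O(1)}$ over any sequence of queries. It can also be completed in advance, after which the oracle is not needed, but we do not show how to do that in polynomial time. All exponents depend on the dimension, and they are large.

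The idea is to confine the difficult queries, however close to zero $f$ may be at them. We show that they lie on polynomially many hypersurfaces of degree $b^{O(1)}$. On each hypersurface we cancel the linear relations among the square roots and rescale $f$. Most points of the hypersurface then become easy, and the rest lie on sets of still smaller dimension.

The closest earlier results concern restricted sums of square roots. Balaji and Datta [2] show that polynomial advice suffices when the radicands are fixed and the query chooses the coefficients. Here the radicands change with the query and take exponentially many values. Kayal and Saha [16] use Wronskians to treat radicands that are values of univariate polynomials at a sufficiently large integer, and we use Wronskians for a related purpose. Kedlaya and Umans [17] evaluate polynomials over finite rings in polylogarithmic time after preprocessing, but residues of that kind do not reveal signs.

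We take the determinant method from Bombieri and Pila [7], the descent on dimension from Pila and Wilkie [21], and a parametrization theorem from Binyamini and Novikov [5]. The polylogarithmic point counts of Binyamini, Novikov and Zak [6] are similar in spirit, but applying them directly to (2) requires a bounded number of radicals. Auxiliary polynomials have also been used to find hard-to-round arguments of elementary functions [22].

Section 2 collects the tools we need. Section 3 studies grid points in thin semialgebraic sets, and Section 4 gives the data structure. Section 5 applies it to sums of distances, clustering and facility location. Section 6 lists open problems.

## 2 Tools

This section recalls four known results. We write $x[j]$ for the $j$th coordinate of $x$, and logarithms are to base 2. All algorithms are deterministic and run on a word RAM with words of $\Theta(\log N)$ bits. Hidden constants depend only on the number of variables.

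The *size* of a polynomial with rational coefficients is the length of its dense binary encoding. The *size* of a semialgebraic set is the length of the quantifier-free formula by which it is given. Our first tool is Collins' *cylindrical decomposition* [3,12].

**Theorem 1** *Let the number of variables and quantifiers be constant.*

*(a) A first-order formula of length $s$ over the reals can be made quantifier-free in $s^{O(1)}$ time. In the same time one can find a solution with algebraic coordinates, if there is any solution. A nonzero number defined by such a formula has absolute value at least $2^{-s^{O(1)}}$.*

*(b) Given $t$ polynomials of size at most $s$, one can compute in $(st)^{O(1)}$ time a cylindrical decomposition into connected semialgebraic cells, on each of which every given polynomial has constant sign. Each polynomial used by the decomposition has size $s^{O(1)}$, independently of $t$.*

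A cell is built one coordinate at a time. At level $j$ it is either a *section*, on which $x[j]$ is a specified real root of a polynomial in $x[1],\ldots,x[j]$, or an open interval between consecutive sections. To locate a rational point we do a binary search among the sections at each level, using Sturm sequences for the comparisons. This is the method of Chazelle and Sharir [11].

**Theorem 2** *The decomposition of Theorem 1(b) can be stored in $(st)^{O(1)}$ space so that the cell containing a point with $b$-bit rational coordinates is found in $(sb)^{O(1)}\log (t+1)$ time.*

At each level $j$ we include all derivatives with respect to $x[j]$ of the polynomials at that level. This does not affect the bounds, and it ensures that each section is a simple root of some polynomial $A_j$ of the decomposition.

Let $V$ be a cell of dimension $\ell$, and let $I$ be the set of $\ell$ levels at which it is not a section. The projection $x\mapsto x_I$ maps $V$ homeomorphically onto a connected open set $\Omega\subseteq\mathbb{R}^\ell$. Let $\gamma:\Omega\to V$ be its inverse. The Jacobian of the $A_j$, $j\notin I$, with respect to the coordinates outside $I$ is triangular, and its determinant $J$ has no zero on $V$. Hence $\gamma$ is analytic. By Cramer's rule, each first-order partial derivative $\partial$ on $\Omega$ satisfies

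$$\partial(P\circ\gamma)=\Big(\frac1J\sum_j C_j\frac{\partial P}{\partial x[j]}\Big)\circ\gamma \tag{3}$$

for all polynomials $P$, where the integer polynomials $C_j$ can be computed in polynomial time. We call $V$, together with $I$ and the $A_j$, a *patch*. The open unit cube is a patch with $J=1$.

The next result is Theorem 1 of Binyamini and Novikov [5], applied to each of the polynomially many realizable sign conditions that make up $Z$. It is used only in the analysis.

**Theorem 3** *Let $Z\subseteq[0,1]^\ell$ be a semialgebraic set of size $s$ and dimension at most $\mu$, and let $r\ge1$. Then $Z$ is covered by the images of $(sr)^{O(1)}$ maps $\psi:(0,1)^\mu\to Z$ of class $C^r$ that satisfy $|\partial^\alpha\psi[j]|\le\alpha!$ for all $j$ and all multi-indices with $|\alpha|\le r$.*

Finally, we use the generalized Wronskian criterion [9].

**Theorem 4** *If analytic functions $\varphi_1,\ldots,\varphi_\rho$ on a connected open subset of $\mathbb{R}^\ell$ are linearly independent over $\mathbb{R}$, then $\det(\partial^{\alpha_i}\varphi_j)$ is not identically zero for some multi-indices $\alpha_1,\ldots,\alpha_\rho$ of order less than $\rho$.*

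## 3 Grid Points in Thin Sets

In this section we show that the grid points of a very thin semialgebraic set lie on few hypersurfaces of low degree, even when the set itself has high degree.

We assume that $b\ge2$ and $1\le\ell\le\nu$. A *grid point* is a point of the unit cube whose coordinates are multiples of $2^{-b}$. Distances in this section are in the maximum norm.

A set $T\subseteq[0,1]^\ell$ is *$B$-thin* if it contains no closed axis-parallel cube of side $2^{-B}$. Every point of such a set is within $2^{-B}$ of its boundary $\operatorname{bd}T$ in $\mathbb{R}^\ell$. If $T$ is semialgebraic of size $s$, then $\operatorname{bd}T$ has dimension less than $\ell$ and size $s^{O(1)}$.

### 3.1 Covering by a Hypersurface

Let $\mathcal{M}_D$ be the set of $D^\ell$ monomials in $\ell$ variables whose exponents are all less than $D$.

**Lemma 5** *Let $Z\subseteq[0,1]^\ell$ be semialgebraic of size $s$ and dimension less than $\ell$, and let $r,D\ge1$. Then $Z$ is covered by the images of $(sr)^{O(1)}$ maps $\psi:(0,1)^{\ell-1}\to Z$ of class $C^r$, called charts, with the following property. For every $\pi\in\mathcal{M}_D$, the function $\pi\circ\psi$ is everywhere within $2^{\ell^2D-r}$ of its Taylor polynomial of degree $r-1$ about any given point.*

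**Proof.** If $\ell=1$, then $Z$ has $s^{O(1)}$ points and we use constant maps. Otherwise take the maps of Theorem 3, cover their domain by $7^{\ell-1}$ open cubes of side $1/4$, and rescale each cube. The new maps satisfy $|\partial^\alpha\psi[j]|/\alpha!\le4^{-|\alpha|}$ for $|\alpha|\le r$.

The monomial $\pi$ has degree at most $\ell D$. By Leibniz's rule, at every point the sum $\sum_{|\alpha|=r}|\partial^\alpha(\pi\circ\psi)|/\alpha!$ is at most the coefficient of $y^r$ in $(1-y/4)^{-\ell^2D}$. Setting $y=2$ shows that this coefficient is at most $2^{\ell^2D-r}$. Taylor's theorem with Lagrange's remainder completes the proof. □

The next lemma is a form of the determinant method [7]. Put $B_0=2(7\nu^2b)^\nu$.

**Lemma 6** *If $T\subseteq[0,1]^\ell$ is a $B_0$-thin semialgebraic set of size $s$, then some nonzero polynomial of degree $(sb)^{O(1)}$ vanishes at every grid point of $T$.*

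**Proof.** Let $\Lambda=7\ell^2b$ and set

$$D=2\Lambda^{\ell-1},\qquad r=\Lambda D=2\Lambda^\ell,\qquad M=D^\ell=2r^{\ell-1}\ . \tag{4}$$

Apply Lemma 5 to $\operatorname{bd}T$. Since $r\le B_0$, each point of $T$ is within $2^{-r}$ of the image of a chart. Fix a chart $\psi$, and let $y_1,\ldots,y_M$ be grid points with $y_i$ within $2^{-r}$ of $\psi(t_i)$. Consider the $M\times M$ matrix $X=(\pi(y_i))$, whose columns are indexed by $\pi\in\mathcal{M}_D$.

Let $\tau_\pi$ be the Taylor polynomial of degree $r-1$ of $\pi\circ\psi$ about the center of its domain. Then

$$|\pi(y_i)-\tau_\pi(t_i)|\le \ell D2^{-r}+2^{\ell^2D-r}\le\eta,\qquad\text{where }\eta=2^{\ell^2D+1-r}.$$

The $\tau_\pi$ lie in a space of dimension at most $r^{\ell-1}=M/2$, so the matrix $(\tau_\pi(t_i))$ has rank at most $M/2$. Hence at least $M/2$ singular values of $X$ are at most $M\eta$. All of them are at most $M$, so $|\det X|\le(M^2\eta)^{M/2}$. Moreover,

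$$\log(M^2\eta)\le2\ell D+\ell^2D+1-7\ell^2bD<-2\ell bD\ .$$

Thus $|\det X|<2^{-\ell bDM}$. The entries of $X$ are integer multiples of $2^{-\ell bD}$, and therefore $\det X=0$.

It follows that the vectors $(\pi(y))_\pi$, for grid points $y$ within $2^{-r}$ of the image of $\psi$, do not span $\mathbb{R}^M$. So a nonzero combination of $\mathcal{M}_D$ vanishes at all these points. Take the product of these polynomials over all charts. □

### 3.2 Covering by Slabs

The degree in Lemma 6 depends on $s$, which for us will be polynomial in $n$. We therefore first cover $T$ by thin sets whose size does not depend on $s$. A *slab* is a $B_0$-thin set of the form $\{u\in[0,1]^\ell:|Q(u)|\le\eta\}$, where $Q$ is a polynomial with rational coefficients and $\eta$ is rational.

**Lemma 7** *There is an integer $B_1=b^{O(1)}$ with the following property. Given a $B_1$-thin semialgebraic set $T\subseteq[0,1]^\ell$ of size $s$, one can compute in $(sb)^{O(1)}$ time a family of slabs that covers $T$. Each slab has size $b^{O(1)}$, independently of $s$.*

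**Proof.** Let $\Lambda$ be the least integer $\Lambda\ge 2$ with

$$\Lambda>3\nu^2+\nu(2+\nu\log\Lambda+B_0)\ . \tag{5}$$

Then $\Lambda=O(B_0)$. Define $D$, $r$ and $M$ by (4) with this value of $\Lambda$. Put $B_1=2\Lambda^\nu\ge r$ and $\eta=2^{3\ell^2D-r}$. Partition $\operatorname{bd}T$ into patches, and treat each patch $Z$ separately. Let $\gamma$ be its parametrization.

We associate a slab with each algebraic point $z=\gamma(u_0)$ of $Z$. Require of a combination $Q^*$ of $\mathcal{M}_D$ that all derivatives of $Q^*\circ\gamma$ of order less than $r$ vanish at $u_0$. This is a system of at most $r^{\ell-1}<M$ homogeneous linear equations over the number field $\mathbb{Q}(z)$, which we obtain from (3). Choose a nonzero solution, scaled so that its largest coefficient has absolute value 1. Round each coefficient to a nearest multiple of $2^{-r}$ to get $Q$, and let

$$\Sigma_z=\{u\in[0,1]^\ell:|Q(u)|\le\eta\}\ .$$

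This set has size $b^{O(1)}$.

We first check that $\Sigma_z$ is $B_0$-thin. Suppose that it contains a cube of side $\delta=2^{-B_0}$. Interpolate $Q$ in this cube, using $D$ equally spaced nodes on each axis. The absolute values of the coefficients of each univariate Lagrange basis polynomial sum to at most $(2D/\delta)^{D-1}$. So every coefficient of $Q$ has absolute value at most $\eta(2D/\delta)^{\ell D}$. By (5) this is less than 1, a contradiction.

Next, apply Lemma 5 to $Z$, and let $\psi$ be any chart with $\psi(t_0)=z$ for some $t_0$. Since $\psi$ takes values in $Z$, it equals $\gamma$ composed with a projection of $\psi$. Hence the Taylor polynomial of degree $r-1$ of $Q^*\circ\psi$ about $t_0$ is zero, and $|Q^*\circ\psi|\le M2^{\ell^2D-r}$ everywhere. If $u\in[0,1]^\ell$ is within $2^{-r}$ of the image of $\psi$, then

$$|Q(u)|\le M\big(2^{\ell^2D}+\ell D+1\big)2^{-r}\le\eta\ .$$

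So $\Sigma_z$ contains the $2^{-r}$-neighborhood, in the unit cube, of the whole image of every chart through $z$.

The algorithm is now greedy. As long as there is a point $z\in Z$ whose $2^{-r}$-neighborhood in the unit cube is not covered, find one using Theorem 1(a) and add $\Sigma_z$. No two chosen points lie in the image of the same chart, so there are $(sb)^{O(1)}$ rounds. Each round works with a formula of length $(sb)^{O(1)}$ and takes $(sb)^{O(1)}$ time. Since $B_1\ge r$, the slabs of all the patches cover $T$. □

## 4 An Exact Data Structure

We now return to the function $f$ of (2). After an affine substitution, which increases $b$ by one and $N$ polynomially, we may assume that the queries are grid points of $(0,1)^\nu$.

We call a quantity *small* if it is $b^{O(1)}$ and *moderate* if it is $N^{O(1)}$. The exponents in our conclusions depend on those in our hypotheses. This is harmless because the recursion below has constant depth.

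### 4.1 Removing the Square Roots

On a given patch, $f$ may be extremely close to zero everywhere. The next lemma shows that its sign still has a description of moderate size, except on a thin set.

**Lemma 8** *Let $V\subseteq(0,1)^\nu$ be a patch of moderate size and dimension $\ell\ge1$, with projection $\Omega$. In moderate time, using the oracle, one can compute disjoint open semialgebraic sets $\Omega_{-1},\Omega_0,\Omega_{1}\subseteq\Omega$ such that*

*(i) every rational point $x\in V$ with $x_I\in\Omega_\sigma$ has $\operatorname{sign}f(x)=\sigma$, and*

*(ii) the set $T=\Omega\setminus(\Omega_{-1}\cup\Omega_0\cup\Omega_{1})$ is $B_1$-thin.*

**Proof.** We regard functions on $V$ as functions on $\Omega$ by composing with $\gamma$. Polynomials then become analytic functions on the connected set $\Omega$, so each of them is identically zero or has a nowhere dense zero set. Discard the terms of $f$ for which $P_i$ is identically zero. If none remains, take $\Omega_0=\Omega$. Otherwise let $n$ denote the number that remain.

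*Step 1: Finding a basis.* Let $\varphi_i=\sqrt{|P_i|}$ and $E=2J^2P_1\cdots P_n$. Where $E\ne0$, each $\varphi_i$ is analytic, and we claim that

$$\partial^\alpha\varphi_i=U_{\alpha,i}\,E^{-|\alpha|}\varphi_i \tag{6}$$

for integer polynomials $U_{\alpha,i}$. Indeed, $U_{0,i}=1$, and one further derivative $\partial$ replaces $U=U_{\alpha,i}$ by

$$E\,\partial U-|\alpha|\,U\,\partial E+UE\,\frac{\partial P_i}{2P_i}\ .$$

This is an integer polynomial by (3), because $2J^2P_i$ divides $E$. Each derivative adds a moderate amount to the degree and the coefficient length. So all the $U_{\alpha,i}$ with $|\alpha|\le n$ can be computed in moderate time.

Consider the matrix $(U_{\alpha,i})$ whose at most $n^\ell$ rows are indexed by $|\alpha|<n$. Its entries lie in the integral domain of analytic functions on $\Omega$. Start from an entry 1, and add a row and a column as long as this gives a minor that is not identically zero, which Theorem 1(a) lets us test. We obtain the rank $\rho$ and a nonzero $\rho\times\rho$ minor $W$. Let its rows be $\alpha_1,\ldots,\alpha_\rho$ and, after renumbering, let its columns be $1,\ldots,\rho$.

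Compute a cylindrical decomposition of $\mathbb{R}^\ell$ in which $\Omega$ and $\{u\in\Omega:EW\ne0\}$ are unions of cells. Call the open cells inside $\Omega$ *pieces*. The function $EW$ has no zero on any piece.

On a piece $C$, the functions $\varphi_1,\ldots,\varphi_\rho$ are linearly independent, since $W\neq0$. Any $\rho+1$ of the $\varphi_i$ are dependent, by (6) and Theorem 4. Hence $\varphi_i=\sum_{j\le\rho}\lambda_{ij}\varphi_j$ on $C$ for some real constants $\lambda_{ij}$. Differentiating and applying Cramer's rule gives, at every point of $C$,

$$\lambda_{ij}=\frac{W_{ij}}{W}\sqrt{\left|\frac{P_i}{P_j}\right|}\ , \tag{7}$$

where $W_{ij}$ is $W$ with column $j$ replaced by column $i$.

*Step 2: Rescaling.* For each piece $C$, compute the sign and the square of each $\lambda_{ij}$ by evaluating (7) at an algebraic point. If some $\lambda_{ij}^2$ is irrational, then (7) shows that $\gamma(C)$ has no rational point, and we put $C$ into $\Omega_0$. Otherwise

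$$f=\sum_{j\le\rho}a_j\varphi_j\ \text{ on }C,\qquad a_j=\sum_i c_i\lambda_{ij}\ ,$$

and each $a_j$ is an explicit combination of square roots of rationals of moderate length. If the oracle reports that all $a_j$ are zero, we put $C$ into $\Omega_0$. In the remaining case call $C$ *active*, and let $a=\max_j|a_j|$ and $g=f/a$.

We need no lower bound on $a$. Using the oracle we can find the maximizing index and then, by binary search, any moderate number of bits of each ratio $a_j/a$.

*Step 3: The rescaled function is not tiny on a whole cube.* We claim that there is a moderate $\beta$, independent of the $c_i$, with the following property. Every cube $K_0\subseteq\Omega$ of side $2^{-B_1}$ contains a cube $K$ that lies in a single piece, and if this piece is active then

$$\max_K|g|\ge 4\cdot2^{-\beta}\ . \tag{8}$$

All bounds in this step are uniform in $K_0$. Let $A$ be the product of the nonzero polynomials of the decomposition. It has moderate size and vanishes on every cell that is not open. The concentric cube with half the side of $K_0$ contains a product of $\ell$ sets, each consisting of $\deg A+1$ dyadic rationals of moderate length. At one point of this product $A$ is nonzero, and so $|A|\ge2^{-N^{O(1)}}$ there. The gradient of $A$ is bounded by $2^{N^{O(1)}}$ on the unit cube. Hence there is a closed cube $K\subseteq K_0$, with rational corners of moderate length, on which $A$ has no zero. Being connected, $K$ lies in one piece. Suppose that this piece is active.

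The number $\min_K|EW|$ is positive and is defined by a formula of moderate length. By Theorem 1(a) it is at least $2^{-N^{O(1)}}$. The polynomials $J$, $P_i$, $W$ and $U_{\alpha,i}$ with $|\alpha|\le n$ are bounded by $2^{N^{O(1)}}$ on the unit cube. Therefore $|E|$, $|W|$ and every $|P_i|$ are at least $2^{-N^{O(1)}}$ on $K$.

By (6), the matrix $(\partial^{\alpha_i}\varphi_j)_{i,j\le\rho}$ and its inverse then have entries bounded by $2^{N^{O(1)}}$ on $K$. This matrix maps the vector $(a_j/a)_j$, which has maximum norm 1, to $(\partial^{\alpha_i}g)_i$. So there is a $\Gamma=2^{N^{O(1)}}$ such that

- $K$ has side at least $1/\Gamma$,
- $|\partial^\alpha g|\ge1/\Gamma$ at the lowest corner of $K$ for some $|\alpha|<n$, and
- all derivatives of $g$ of order at most $n$ are bounded by $\Gamma$ on $K$.

Thus $|\partial^\alpha g|\ge1/(2\Gamma)$ throughout the subcube of side $\theta=1/(2\ell\Gamma^2)$ at that corner. Take the iterated forward difference of $g$ at the corner, with multi-index $\alpha$ and step $\theta/n$. It equals $(\theta/n)^{|\alpha|}\partial^\alpha g(\xi)$ for some $\xi$ in the subcube, and its absolute value is at most $2^{|\alpha|}\max_K|g|$. Hence $\max_K|g|\ge(\theta/(2n))^n/(2\Gamma)$, which proves (8).

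*Step 4: Approximating.* We use a dyadic version of Newman's rational approximation [19]. For an integer $e\ge2$ let

$$F(y)=\prod_{j=0}^{e}(y+2^{-j})^e,\qquad R(y^2)=y\,\frac{F(y)-F(-y)}{F(y)+F(-y)}\ .$$

The last expression is even in $y$, so it defines a rational function $R$ of size $e^{O(1)}$ with no pole on $[0,1]$. We have

$$y-R(y^2)=\frac{2yF(-y)}{F(y)+F(-y)}\ .$$

If $0\le y\le2^{-e}$, then $0\le F(-y)\le F(y)$. If $2^{-e}\le y\le1$, then one of the numbers $2^{-j}$ lies in $[y,2y]$, so $|F(-y)|\le3^{-e}F(y)$. In both cases $|y-R(y^2)|\le2^{-e}$.

Choose a moderate $L$ with $|P_j|\le4^L$ on the unit cube for all $j$. On an active piece $C$ each $P_j$ has constant sign. In $g$, replace $\varphi_j$ by $2^LR(|P_j|/4^L)$ and replace $a_j/a$ by a rational approximation. Taking $e$ and the number of bits moderate, we obtain a rational function $h$ of moderate size with $|h-g|\le2^{-\beta}$ on $C$.

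For $\sigma=\pm1$, put the open set $\{u\in C:\sigma h>2\cdot2^{-\beta}\}$ into $\Omega_\sigma$. On this set

$$2^{-\beta}a\le\sigma f\le n2^La\ , \tag{9}$$

which completes the proof of (i). At the other points of $C$ we have $|g|\le3\cdot2^{-\beta}$. Inactive pieces are disjoint from $T$. So by (8), $T$ contains none of the cubes $K$, and hence no cube $K_0$. This proves (ii). □

### 4.2 Answering Queries

The data structure is a tree of patches whose root is $(0,1)^\nu$. A node $V$ is *built* when a query first reaches it. If $V$ has dimension 0, then it consists of the query point, and we store the sign of $f$ there, using one oracle call.

Otherwise we apply Lemma 8 to $V$ and cover the resulting set $T$ by slabs, using Lemma 7. We then build the point location structure of Theorem 2 in $\mathbb{R}^\ell$ for the polynomials that describe $\Omega$ and the slabs. The high-degree polynomials that describe the sets $\Omega_\sigma$ are not included.

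Each cell inside $\Omega$ is either contained in a slab or disjoint from all slabs. In the first case it stores a pointer to one slab that contains it. In the second case it is a connected set covered by the disjoint open sets $\Omega_{-1},\Omega_0,\Omega_1$. It therefore lies in a single $\Omega_\sigma$, which we identify from a sample point, and it stores $\sigma$.

All slabs have small size. By Lemma 6 there is a small $\Delta$ such that the grid points of any one slab are zeros of a nonzero polynomial of degree at most $\Delta$. The lemma does not find this polynomial, so we learn a substitute from the queries. Each slab $\Sigma$ of $V$ keeps

- a list $Y_\Sigma$ of grid points of $\Sigma$,
- a nonzero integer polynomial $H_\Sigma$ of degree at most $\Delta$ that vanishes on $Y_\Sigma$, and
- a list of *children*, which are patches that partition $\{x\in V:H_\Sigma(x_I)=0\}$.

Initially $Y_\Sigma$ is empty, $H_\Sigma=1$, and there are no children. To *repair* $\Sigma$ with a grid point $u\in\Sigma$, we add $u$ to $Y_\Sigma$ and find a new $H_\Sigma$ by Gaussian elimination. A solution exists by the choice of $\Delta$. We then discard the old subtrees and compute the new children using Theorem 1(b).

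The following algorithm, called at the root, returns the sign of $f(x)$.

```
Sign(x, V)
 1: if V has not been built then build V
 2: if V has dimension 0 then return the sign stored at V
 3: locate the cell that contains x_I
 4: if this cell stores a sign then return that sign
 5: Σ ← the slab stored with this cell
 6: if H_Σ(x_I) ≠ 0 then repair Σ with x_I
 7: V' ← the child of Σ that contains x
 8: return Sign(x, V')
```

Every call satisfies $x\in V$. Indeed, after line 6 we have $H_\Sigma(x_I)=0$, so the child in line 7 exists. The sign returned in line 4 is correct by Lemma 8(i).

A child has smaller dimension than its parent, since $x\mapsto x_I$ maps it injectively into the zero set of a nonzero polynomial. So the tree has depth at most $\nu$.

A repair strictly decreases the dimension of the space of polynomials of degree at most $\Delta$ that vanish on $Y_\Sigma$, because the old $H_\Sigma$ leaves this space. Hence each slab is repaired at most $(\Delta+1)^\nu$ times, and $Y_\Sigma$ and $H_\Sigma$ always have small size. By induction on the depth, every patch in the tree has small size, and every slab has a small number of children at any time.

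A node has a moderate number of slabs, so it acquires a moderate number of children over its lifetime. Since the depth is constant, the number of nodes ever created is moderate. Each build or repair takes moderate time. Therefore all builds and repairs together take moderate time and space, whatever the sequence of queries.

It remains to count the rest of the work in a query. Line 3 searches a decomposition defined by a moderate number of polynomials of small size, which takes $b^{O(1)}\log N$ time by Theorem 2. The test in line 6 takes small time, and so does line 7 if we simply test every child. We have proved the following.

**Theorem 9** *Fix $\nu$, and let $f$ be a function of the form (2) in $\nu$ variables with integers $c_i$ and integer polynomials $P_i$. Let $N$ bound $n$, $b$ and all degrees and coefficient lengths. Given an oracle for the sign of a sum of square roots, the signs of $f$ at any online sequence of $m$ points with $b$-bit integer coordinates can be computed in $N^{O(1)}+m\,b^{O(1)}\log N$ time and $N^{O(1)}$ space, with $N^{O(1)}$ oracle calls of length $N^{O(1)}$. In particular, the same time bound holds without an oracle on a real RAM with square roots.*

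To obtain a static structure, we query all grid points, and repeat until a whole pass causes no build or repair. Since the total number of builds and repairs is moderate, so is the number of passes. After that the structure never changes.

The coefficients $c_i$ enter the construction only through the answers of the oracle. If they are arbitrary real numbers, the same construction, supplied with the true signs, still yields a correct structure with the same bounds.

**Theorem 10** *Fix $\nu$, and let $f$ be a function of the form (2) in $\nu$ variables with real $c_i$ and integer polynomials $P_i$. Let $N$ bound $n$, $b$ and the degrees and coefficient lengths of the $P_i$. There exists a data structure of $N^{O(1)}$ bits from which a word RAM, with no oracle, finds the sign of $f$ at any $b$-bit integer point in $b^{O(1)}\log N$ worst-case time. If the $c_i$ are $N$-bit integers, the structure can be built in $2^{O(b)}N^{O(1)}$ time using the oracle.*

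In the static structure, a query with $f(x)\ne0$ ends either at a node of dimension 0 or in an active piece, where (9) holds. The number of such nodes and pieces is moderate. This has a purely arithmetic consequence.

**Corollary 11** *Under the hypotheses of Theorem 10, the integer $\lfloor\log|f(x)|\rfloor$ takes only $N^{O(1)}$ different values as $x$ ranges over the $b$-bit integer points with $f(x)\neq0$.*

## 5 Applications

Throughout this section $d$ is constant, and all sites and query points have $b$-bit integer coordinates.

### 5.1 Sums of Distances

The function $\mathrm{w}(q)-\mathrm{w}(q')$ has the form (2), with $\nu=2d$ and $N=O(n+b)$. The function $2^b\mathrm{w}(q)-\sqrt{t^2}$ has this form too, with $\nu=d+1$. A binary search over nonnegative integers $t$ of $O(b+\log n)$ bits finds $\lfloor2^b\mathrm{w}(q)\rfloor$. Theorems 9 and 10 now give our main result.

**Theorem 12** *For any set $S$ of $n$ points in $\mathbb{R}^d$ ($d$ constant) with $b$-bit integer coordinates, there exists a word RAM data structure of size $(nb)^{O(1)}$ that, given $b$-bit integer points $q$ and $q'$, finds the sign of $\mathrm{w}(q)-\mathrm{w}(q')$ in $b^{O(1)}\log n$ time and finds $\lfloor2^b\mathrm{w}(q)\rfloor$ in $(b+\log n)^{O(1)}$ time. Starting from $S$ alone, a real RAM with square roots answers any online sequence of queries within these bounds, plus $(nb)^{O(1)}$ time in total.*

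Bose, Maheshwari and Morin [8] suggest obtaining exact answers by refining an approximation until the candidates separate. Such a filter cannot match Theorem 12, as the following example shows.

Let $q=(-1,0)$ and $q'=(1,0)$. For a positive integer $y$, a site at $(\pm1,y)$ contributes $\pm(\sqrt{y^2+4}-y)$ to $\mathrm{w}(q)-\mathrm{w}(q')$. The number $(y+\sqrt{y^2+4})/2$ is a unit of a real quadratic field. The units greater than 1 in such a field form a geometric progression with ratio at least $(1+\sqrt5)/2$, so each field arises from $O(\log Y)$ values $y\le Y$. We can therefore choose $n$ values $y=O(n\log n)$ that give different fields.

The $2^n$ subset sums of the numbers $\sqrt{y^2+4}-y$ are then distinct [4], and they lie in $[0,2n]$. The difference of the two closest gives a set of at most $n$ sites with

$$0<|\mathrm{w}(q)-\mathrm{w}(q')|\le \frac{2n}{2^n-1}\ .$$

Separating these two weights numerically takes $\Omega(n)$ digits.

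### 5.2 k-Median Clustering

The *cost* of centers $q_1,\ldots,q_k$ is $\sum_i\min_j\mathrm{d}(q_j,p_i)$. Let $k$ be constant, and suppose that a query asks us to compare the costs of two $k$-tuples. Such a query is a point of $\mathbb{R}^{2kd}$.

Apply Theorem 2 to the $O(n)$ polynomials $\mathrm{d}(q_j,p_i)^2-\mathrm{d}(q_{j'},p_i)^2$ for both tuples. Each has size $O(b)$. Within each of the $(nb)^{O(1)}$ cells the nearest centers of every site are fixed, so the difference of the costs is a single function of the form (2). We keep one structure of Section 4 for each cell.

**Theorem 13** *For constant $k$ and $d$, and $n$ sites with $b$-bit integer coordinates, there exists a data structure of size $(nb)^{O(1)}$ that exactly compares the $k$-median costs of any two $k$-tuples of $b$-bit integer points in $b^{O(1)}\log n$ time.*

### 5.3 The Constrained Obnoxious Facility Location Problem

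Here we are given a polytope by its $m$ vertices, and we seek a point in it of maximum weight. Since $\mathrm{w}$ is convex, some vertex is optimal. The exact method described in [8] evaluates every vertex, in $O(nm)$ time on a real RAM. Instead we make $m-1$ comparisons using Theorem 12.

**Theorem 14** *Given $n$ sites and a polytope with $m$ vertices in $\mathbb{R}^d$ ($d$ constant), all with $b$-bit integer coordinates, a point of the polytope of maximum weight can be found exactly in $(nb)^{O(1)}+m\,b^{O(1)}\log n$ time on a real RAM with square roots.*

When $b$ is polylogarithmic in $n$ and $m$ exceeds a sufficiently large fixed power of $n$, this is $m\log^{O(1)}n$. The same bound holds for finding a point of minimum weight among $m$ candidate locations.

## 6 Conclusions

In fixed dimension, polynomial space suffices to compare sums of distances between integer points exactly, in time polynomial in the length of the query and logarithmic in the number of sites. The exponentially many sums of square roots that the queries define are all settled by polynomially many oracle calls.

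Three questions remain open. The first is whether the space can be made nearly linear in $n$. The second is whether the static structure can be built in polynomial time on a real RAM. For this it would suffice to find the polynomial of Lemma 6 for a slab without seeing its grid points. The third concerns the exact medoid of $n$ integer points. That problem has only $n$ candidates, so our construction cost dominates and we do not obtain a subquadratic algorithm.
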